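# The threshold √2 for the operators of a system of nonlinear set valued variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In systems of set valued variational inclusions, a $\mu$-Lipschitz set valued operator $A$ usually enters through a $\rho$-Lipschitz mapping that is $A$-strongly monotone with constant $\upsilon$. We ask what this forces on the values of $A$, assumed closed but not necessarily convex. Put $\kappa=\rho\mu/\upsilon$. If $A$ has convex range and $\kappa<\sqrt2$, then its values are contractible and every point of its graph lies on a continuous selection. For contractibility, $\sqrt2$ is optimal in every infinite dimensional Hilbert space, even for compact values. In $\mathbb R^n$, and for compact perturbations of linear isomorphisms, $\kappa<\sqrt2$ forces $A$ to be single valued, with no assumption on its range. In particular, a Lipschitz quotient mapping of Euclidean $\mathbb R^n$ onto itself whose constants have ratio less than $\sqrt2$ is bi-Lipschitz, in every dimension and without any discreteness assumption. The optimal constant for single valuedness is $2$ in the plane. For $n\ge3$ we show only that it lies in $[\sqrt2,2]$.

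**AMS Mathematics subject classification:** 49J40; 47H04; 54C65; 46B80

**Keywords:** System of set valued variational inclusions; Lipschitz quotient mappings; Paraconvex sets; Continuous selections; Hilbert spaces

## Introduction

The resolvent method for variational inclusions (Hassouni and Moudafi 1994) and the projection methods for coupled variational inequalities (Verma 2001; Chang et al. 2007) have been extended to many problems with set valued data. Tang, Chang and Salahuddin (2014) treated a cyclic system of three inclusions with terms $N_i(u_i,v_i)$, where $u_i$ and $v_i$ are taken from the values of Lipschitz set valued operators $A_i$ and $B_i$. Liu and Li (2001) observed that the monotonicity assumed in such results makes the composite $N(A(x),w)$ single valued. This does not settle the question for $A$ itself, whose values are part of the solution. How set valued can $A$ be, and what shape can its values have?

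The question leads to Lipschitz quotient mappings (Bates et al. 1999), that is, mappings which are $L$-Lipschitz and $c$-co-Lipschitz. The operators $A$ allowed in the system are exactly the inverses of such mappings, defined on closed subsets of the space.

For mappings defined on the whole space, the closest earlier results are the following. For $\mathbb R^2\to\mathbb R^2$, the fibres are finite (Johnson et al. 2000) and have at most $L/c$ points (Maleva 2002). For $\mathbb R^2\to\mathbb R$, Randrianantoanina (2003) described the level sets, and Maleva (2005) found the sharp bound for the number of their components. In that case $\sqrt2$ is already the threshold for connectedness. In higher dimensions fibres can be complicated: Csörnyei (2001) constructed a mapping $\mathbb R^3\to\mathbb R^2$ with a plane in a fibre.

For $\mathbb R^n\to\mathbb R^n$, the condition $L/c<2$ gives injectivity *provided that the fibres are discrete*. This follows from Luisto (2017) and Kauranen et al. (2021), whose parameter is the square root of our ratio. Without discreteness, the bounds known to us tend to $1$ as $n\to\infty$. A comparison of volumes gives one such bound; see Maleva (2002; 2003) for related results.

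In this work we show that the threshold $\sqrt2$ does not depend on the dimension. Below it, an operator with convex range has contractible values, and we find the optimal bound for their nonconvexity (Theorems 1 and 2). For operators in $\mathbb R^n$ the range is then automatically the whole space, and the values are points (Theorem 3). Theorems 4 and 5 treat surjective operators with bounded values and operators in the plane. Theorem 6 applies these results to the system.

Let $H$ and $X$ be nonzero real Hilbert spaces. Let $C(H)$ be the family of nonempty closed subsets of $H$, let $\mathcal H$ be the Hausdorff distance, and let $B(u,r)$ denote an open ball. Let $\phi$ be a proper convex lower semicontinuous function on $H$. For $i=1,2,3$, let $r_i>0$, $N_i:H\times H\to H$, $g_i:H\to H$ and $A_i,B_i:H\to C(H)$. The system of Tang et al. (2014), with constraint set $K=H$, is the following:

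Find $x,y,z\in H$ and $u_1\in A_1(y)$, $v_1\in B_1(y)$, $u_2\in A_2(z)$, $v_2\in B_2(z)$, $u_3\in A_3(x)$, $v_3\in B_3(x)$ such that
$$
\begin{cases}
0\in r_1N_1(u_1,v_1)+g_1(x)-g_1(y)+r_1\partial\phi(g_1(x)),\\
0\in r_2N_2(u_2,v_2)+g_2(y)-g_2(z)+r_2\partial\phi(g_2(y)),\\
0\in r_3N_3(u_3,v_3)+g_3(z)-g_3(x)+r_3\partial\phi(g_3(z)).
\end{cases}\tag{1}
$$

The notation $CB(H)$ of that paper also requires the values to be bounded and convex. We impose boundedness only where stated. Convex values are the easy case of our question; see Remark 2.

We shall use the following notions and classical facts.

**Definition 1.** *Let $A,B:H\to C(H)$ and $N:H\times H\to H$.*

*(i) $A$ is $\mu$-Lipschitz if $\mathcal H(A(x),A(y))\le\mu\|x-y\|$ for all $x,y$.*

*(ii) $N$ is $A$-strongly monotone with constant $\upsilon>0$ if*
$$\langle N(u,w)-N(u',w),x-y\rangle\ge\upsilon\|x-y\|^2\quad\forall x,y,w\in H,\ u\in A(x),\ u'\in A(y).$$

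*(iii) $N$ is $B$-relaxed monotone with constant $\xi>0$ if*
$$\langle N(w,v)-N(w,v'),x-y\rangle\ge-\xi\|x-y\|^2\quad\forall x,y,w\in H,\ v\in B(x),\ v'\in B(y).$$

**Definition 2.** *A mapping $A:X\to C(H)$ has distortion at most $\kappa$ if there is $\alpha>0$ such that, for all $x,y\in X$, $u\in A(x)$ and $u'\in A(y)$,*
$$\|u-u'\|\ge\alpha\|x-y\|,\qquad \mathcal H(A(x),A(y))\le\kappa\alpha\|x-y\|.\tag{2}$$
*Its range is $R(A)=\bigcup_xA(x)$.*

Necessarily $\kappa\ge1$.

**Definition 3.** *Let $E\in C(H)$. An $L$-Lipschitz mapping $f:E\to X$ is a Lipschitz quotient mapping with constants $L$ and $c>0$ if*
$$f(E\cap B(u,r))\supset B(f(u),cr)\quad\forall u\in E,\ r>0.$$

In this case $f^{-1}$ has range $E$ and distortion at most $L/c$, with $\alpha=1/L$.

**Definition 4.** *A mapping $A:H\to C(H)$ is a compact perturbation of a linear isomorphism $\Lambda$ of $H$ if $u-\Lambda x$ stays in a compact set whenever $(x,u)$ stays in a bounded subset of the graph of $A$.*

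If $\dim H<\infty$, every $A$ has this property.

**Definition 5.** *(Michael 1959) A set $P\in C(H)$ is $\beta$-paraconvex if $d(q,P)\le\beta r$ for every ball $B(p,r)$ and every $q\in\operatorname{conv}(P\cap B(p,r))$.*

**Lemma 1.** *(Michael 1959) Let $T$ be a metric space and $0\le\beta<1$. Every lower semicontinuous mapping $T\to C(H)$ with $\beta$-paraconvex values has a continuous selection.*

**Lemma 2.** *(Invariance of domain; see Granas and Dugundji 2003) Let $U\subset H$ be open and let $G:U\to H$ be continuous with relatively compact range. If $I+G$ is injective, then $(I+G)(U)$ is open.*

**Lemma 3.** *(Moore 1928) Call a union of three arcs which pairwise meet only at a common endpoint a triod. Every family of pairwise disjoint triods in the plane is countable.*

## Main results

We first identify the operators that can occur in (1).

**Remark 1.** Let $A$ be $\mu$-Lipschitz. Let $N$ be $\rho$-Lipschitz in its first variable and $A$-strongly monotone with constant $\upsilon$. For $u\in A(x)$ and $u'\in A(y)$, the Cauchy–Schwarz inequality gives
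$$\upsilon\|x-y\|^2\le\rho\|u-u'\|\,\|x-y\|.$$
Hence (2) holds with $\alpha=\upsilon/\rho$ and $\kappa=\rho\mu/\upsilon$.

Conversely, let $A:H\to C(H)$ satisfy (2). The rule $f(u)=x$ for $u\in A(x)$ defines a $1/\alpha$-Lipschitz mapping on $R(A)$. Extend it to $H$ by Kirszbraun's theorem and put $N(u,v)=f(u)$. The assumptions above then hold with $\rho=1/\alpha$, $\upsilon=1$ and $\mu=\kappa\alpha$, so that $\rho\mu/\upsilon=\kappa$.

When studying a given $A$ that satisfies (2), we divide it by $\alpha$ and so assume $\alpha=1$. Then $f:R(A)\to X$ is nonexpansive and
$$d(u,A(y))\le\kappa\|f(u)-y\|\quad\forall u\in R(A),\ y\in X.\tag{3}$$
The range is closed. Indeed, if $u_k\in R(A)$ and $u_k\to u$, then $f(u_k)$ converges to some $y$, and (3) gives $u\in A(y)$.

The basic estimate measures how far $f$ is from preserving averages.

**Lemma 4.** *Let $A:X\to C(H)$ satisfy (2) with $\alpha=1$. Take finitely many points $u_j\in A(x_j)$ and weights $t_j\ge0$ with sum $1$, and put*
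$$\bar u=\sum t_ju_j,\quad \bar x=\sum t_jx_j,\quad V_u=\sum t_j\|u_j-\bar u\|^2,\quad V_x=\sum t_j\|x_j-\bar x\|^2.$$
*If $\bar u\in R(A)$, then*
$$\kappa^2\|f(\bar u)-\bar x\|^2\le(\kappa^2-1)(V_u-V_x).\tag{4}$$

*Proof.* We may assume $\kappa>1$, since the case $\kappa=1$ follows by taking a limit. Put $d=\|f(\bar u)-\bar x\|$, and for $s>0$ let
$$y=f(\bar u)+s(f(\bar u)-\bar x).$$
Every $w\in A(y)$ satisfies $\|y-x_j\|\le\|w-u_j\|$ for all $j$. Squaring and averaging, we obtain
$$(1+s)^2d^2+V_x\le\|w-\bar u\|^2+V_u.$$
By (3), the infimum of $\|w-\bar u\|$ over $w\in A(y)$ is at most $\kappa sd$. Hence
$$\big((1+s)^2-\kappa^2s^2\big)d^2\le V_u-V_x.$$
For $s=1/(\kappa^2-1)$, the coefficient of $d^2$ equals $\kappa^2/(\kappa^2-1)$. ∎

**Theorem 1.** *Let $A:X\to C(H)$ have convex range and distortion at most $\kappa<\sqrt2$. Then the following hold.*

*(i) Every value of $A$ is $\sqrt{\kappa^2-1}$-paraconvex.*

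*(ii) Let $T$ be a metric space, $T_0\subset T$ a closed set and $q:T\to X$ a continuous mapping. Every continuous selection of $A\circ q$ on $T_0$ extends to a continuous selection on $T$.*

*(iii) Every value of $A$ is a retract of $H$, and hence contractible. Every point of the graph of $A$ lies on a continuous selection of $A$.*

*Proof.* (i) Let $\bar u$ be a convex combination of points $u_j\in A(x)\cap B(p,r)$. Since the range is convex, Lemma 4 applies, with all $x_j$ equal to $x$. Here $V_x=0$ and
$$V_u\le\sum t_j\|u_j-p\|^2\le r^2.$$
From (3) and (4),
$$d(\bar u,A(x))\le\kappa\|f(\bar u)-x\|\le\sqrt{\kappa^2-1}\;r.$$

(ii) Let $s_0$ be the given selection. The mapping equal to $\{s_0(t)\}$ on $T_0$ and to $A(q(t))$ elsewhere is lower semicontinuous. Its values are $\beta$-paraconvex with $\beta=\sqrt{\kappa^2-1}<1$, so Lemma 1 applies.

(iii) For the first assertion, use (ii) with $T=H$, $T_0=A(x)$, $q\equiv x$ and $s_0$ the identity. For the second, take $T=X$, $q$ the identity and $T_0$ a point. ∎

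To show that the constants are optimal, we use a standard criterion.

**Lemma 5.** *Let $E\in C(\mathbb R^m)$, let $c>0$, and let $f:E\to\mathbb R$ be $L$-Lipschitz. Suppose that arbitrarily close to each $u\in E$ there are points $u^\pm\in E\setminus\{u\}$ with*
$$\pm(f(u^\pm)-f(u))\ge c\|u^\pm-u\|.$$
*Then $f$ is a Lipschitz quotient mapping with constants $L$ and $c$.*

*Proof.* Let $u\in E$ and $y>f(u)$. The set
$$\{z\in E:\ f(z)\le y,\ \ c\|z-u\|\le f(z)-f(u)\}$$
is compact and contains $u$. Let $z$ maximize $f$ on it. If $f(z)<y$, a sufficiently close point $z^+$ belongs to the set and contradicts maximality. So $f(z)=y$ and $\|z-u\|\le(y-f(u))/c$. The case $y<f(u)$ is symmetric. ∎

**Theorem 2.** *Let $H$ be infinite dimensional.*

*(i) For each $\kappa\in[1,\sqrt2]$ there is $A:H\to C(H)$, with range $H$ and distortion at most $\kappa$, one of whose values is not $\beta$-paraconvex for any $\beta<\sqrt{\kappa^2-1}$.*

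*(ii) There is $A:H\to C(H)$, with range $H$ and distortion at most $\sqrt2$, one of whose values is disconnected.*

*(iii) For each $\kappa>\sqrt2$ there is $A:H\to C(H)$, with compact values, convex range and distortion at most $\kappa$, one of whose values is not contractible.*

*Proof.* In each case we construct a Lipschitz quotient mapping $f:E\to\mathbb R$, with constants $L$ and $c$, on a closed convex set $E\subset\mathbb R^m$. The space $H$ is linearly isometric to both $\mathbb R\oplus H$ and $\mathbb R^m\oplus H$, so we may put
$$A(t,w)=f^{-1}(t)\times\{w/L\}.$$
This operator has range $E\times H$ and distortion at most $L/c$. Its values are copies of the fibres of $f$.

(i) Put $\beta_0=\sqrt{\kappa^2-1}\le1$. On $E=\mathbb R^2$ let
$$f(a,b)=\min\big\{\beta_0|a|+b,\ \sqrt{a^2+b^2}\big\}.$$
This function is $\kappa$-Lipschitz and positively homogeneous. We check Lemma 5 with $c=1$ at $u=(a,b)$.

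To decrease $f$, move in the direction $(0,-1)$ if the first entry attains the minimum, and towards the origin otherwise. To increase $f$, move in the direction $(0,1)$ if the first entry is strictly smaller or if $u=0$. In the remaining case $f(u)=\|u\|>0$, and we move radially outwards.

The fibre $f^{-1}(\beta_0)$ contains $(\pm1,0)$. Since $f(u)\le\|u\|$, its distance from their midpoint $0$ is at least $\beta_0$. The balls $B(0,r)$ with $r\downarrow1$ give the assertion.

(ii) On $E=\mathbb R^2$ take the saddle $f(a,b)=|a|-|b|$. Lemma 5 applies with $L=\sqrt2$ and $c=1$. The fibre $f^{-1}(1)$ contains $(\pm1,0)$ and misses the line $a=0$.

(iii) We deform a saddle slowly into a function that is affine in one direction. Fix $0<\varepsilon<1/2$, put $R=e^{\pi/\varepsilon}$, and let
$$E=\{u=(a,b):\ a=(a_1,a_2)\in\mathbb R^2,\ b\in\mathbb R,\ |a_2|\le R,\ |b|\le R\}.$$
For $0\le\theta\le\pi$ define
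$$p_\theta(a)=\max_{|\tau|\le\theta}(a_1\cos\tau+a_2\sin\tau),\qquad f_\theta(a,b)=p_\theta(a)-|b|.$$
Thus $p_\pi(a)=\|a\|$ and $p_0(a)=a_1$. Each $f_\theta$ is $\sqrt2$-Lipschitz. It increases at rate $1$ in the direction $(\cos\tau,\sin\tau,0)$, where $\tau$ attains the maximum, and it decreases at rate $1$ when $|b|$ increases. Moreover,
$$|f_\theta(u)-f_{\theta'}(u)|\le\|u\|\,|\theta-\theta'|.\tag{5}$$

Let $\theta(r)$ equal $\pi$ for $r\le1$, equal $\pi-\varepsilon\log r$ for $1\le r\le R$, and equal $0$ for $r\ge R$. Put $f(u)=f_{\theta(\|u\|)}(u)$. For fixed $u$ and all $z$ sufficiently close to $u$, (5) gives
$$|f(z)-f_{\theta(\|u\|)}(z)|\le2\varepsilon\|z-u\|.$$
Since $E$ is convex, $f$ is $(\sqrt2+2\varepsilon)$-Lipschitz. The same estimate gives the condition of Lemma 5 at interior points of $E$, with $c=1-2\varepsilon$.

The boundary of $E$ is a union of lines parallel to the $a_1$-axis. On it $\|u\|\ge R$, so $f=a_1-|b|$, and the condition holds there too. Choose $\varepsilon$ so that
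$$\frac{\sqrt2+2\varepsilon}{1-2\varepsilon}\le\kappa.$$

The fibres are compact, because $f=a_1-|b|$ outside $B(0,R)$. The fibre $f^{-1}(1/2)$ contains the circle $\{\|a\|=1/2,\ b=0\}$ and misses the axis $a=0$, on which $f\le0$. The mapping $(a,b)\mapsto(a/(2\|a\|),0)$ therefore retracts this fibre onto a circle, so the fibre is not contractible. ∎

The next theorem needs no assumption on the range. Its proof applies the Borsuk–Ulam theorem to local averages of a discontinuous mapping, a device related to that of Dubins and Schwarz (1981).

**Theorem 3.** *Let $A:H\to C(H)$ have distortion at most $\kappa<\sqrt2$. Suppose that $\dim H<\infty$ or, more generally, that $A$ is a compact perturbation of a linear isomorphism $\Lambda$. Then $A$ is single valued and is a bi-Lipschitz homeomorphism of $H$ onto itself.*

*Proof.* **Step 1: the range is $H$.** After increasing $\kappa$ slightly, we may assume that (3) is strict whenever $y\ne f(u)$. Choose $\delta\in(0,1)$ so small that
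$$\gamma:=2(1-\delta)^2-\kappa^2\ge2\delta^2.$$

Suppose that $p\notin R(A)$. Since the range is closed, $D=d(p,R(A))>0$. Choose $r>0$ with
$$\frac{3r}{2D}<\frac{\gamma}{2\kappa}.\tag{6}$$
Then choose $x_0$ and $u_0\in A(x_0)$ with $\|p-u_0\|^2\le D^2+r^2$, and put $e=(p-u_0)/\|p-u_0\|$.

For every unit vector $v$, (3) provides $z(v)\in H$ such that
$$u_0+rz(v)\in A(x_0+rv),\qquad\|z(v)\|\le\kappa.$$
No continuity in $v$ is claimed. By (2),
$$\|z(v)-z(v')\|\ge\|v-v'\|.\tag{7}$$
We also have $\|u_0+rz(v)-p\|^2\ge D^2\ge\|u_0-p\|^2-r^2$. Expanding the square and using $\kappa^2<2$, we get
$$\langle z(v),e\rangle\le\frac{3r}{2D}.\tag{8}$$

By Definition 4, the vectors $z(v)-\Lambda v$ lie in a compact set. Choose a finite dimensional subspace $M$ containing $e$ such that all of them are within $\delta$ of $M$. Let $S$ be the unit sphere of $\Lambda^{-1}M$. Then $d(z(v),M)\le\delta$ for $v\in S$.

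Cover $S$ by finitely many balls $B(v_j,\delta)$ with $v_j\in S$. Take a continuous partition of unity $\{\chi_j\}$ subordinate to this cover, and put
$$\psi(v)=\sum_j\chi_j(v)z(v_j),\qquad v\in S.$$
If $\chi_j(v)\chi_k(-v)>0$, then $\|v_j-v_k\|\ge2-2\delta$, and (7) gives
$$\langle z(v_j),z(v_k)\rangle\le\kappa^2-2(1-\delta)^2=-\gamma.$$
Averaging over $j$ and $k$,
$$\langle\psi(v),\psi(-v)\rangle\le-\gamma\quad\forall v\in S.\tag{9}$$

The sphere $S$ and the space $M\cap e^\perp$ have the same dimension. By the Borsuk–Ulam theorem, there is $v\in S$ for which $\psi(v)$ and $\psi(-v)$ have the same orthogonal projection on $M\cap e^\perp$. These projections contribute a nonnegative amount to the inner product in (9). The projections on $M^\perp$ have norm at most $\delta$. Therefore the numbers $t_\pm=\langle\psi(\pm v),e\rangle$ satisfy
$$t_+t_-\le-\gamma+\delta^2\le-\gamma/2.$$
Since $|t_\pm|\le\kappa$, one of them is at least $\gamma/(2\kappa)$. This contradicts (6) and (8). Hence $R(A)=H$.

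**Step 2: the values are points.** By Step 1 and Theorem 1, $A$ has a continuous selection $s$. It satisfies $\|s(x)-s(y)\|\ge\|x-y\|$, so it is injective and has closed range.

Each point has an open neighbourhood on which $s$ is bounded and on which, by Definition 4, $\Lambda^{-1}s-I$ has relatively compact range. By Lemma 2, $s(H)$ is open. Thus $s(H)=H$.

Now let $u\in A(x)$. Then $u=s(y)\in A(y)$ for some $y$, and (2) forces $y=x$. So $A(x)=\{s(x)\}$, and (2) says that $s$ is bi-Lipschitz. ∎

**Corollary 1.** *Let $f:H\to X$ be a Lipschitz quotient mapping with $L/c<\sqrt2$.*

*(i) The fibres of $f$ are contractible, and $f$ has a continuous right inverse. For mappings $\mathbb R^m\to\mathbb R^n$ with $m>n\ge1$, contractibility can fail at $L/c=\sqrt2$.*

*(ii) If $H=X=\mathbb R^n$, then $f$ is a bi-Lipschitz homeomorphism. The same holds for any $H=X$ if $f$ is the sum of a linear isomorphism and a mapping that sends bounded sets into compact sets.*

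*Proof.* Apply Theorems 1 and 3 to $f^{-1}$. If $f=\Lambda+G$, then $u-\Lambda^{-1}f(u)=-\Lambda^{-1}G(u)$, so $f^{-1}$ is a compact perturbation of $\Lambda^{-1}$. For the last assertion in (i), take $(a,b,w,w')\mapsto(|a|-|b|,w)$, where $w\in\mathbb R^{n-1}$ and $w'\in\mathbb R^{m-n-1}$. ∎

For surjective operators, boundedness of the values can replace compactness, at the price of a smaller constant.

**Theorem 4.** *Let $A:X\to C(H)$ have bounded values, range $H$ and distortion at most $\kappa<2/\sqrt3$. Then $A$ is single valued.*

*Proof.* Suppose that $A(x)$ has diameter $D>0$. For $u,u'\in A(x)$, put
$$\ell=\|u-u'\|,\qquad z=3u-2u',\qquad d=\|f(z)-x\|.$$
Apply Lemma 4 to the combination $u=\frac13z+\frac23u'$. Here $V_u=2\ell^2$, $V_x=2d^2/9$ and $\|f(u)-\bar x\|=d/3$. Hence
$$(3\kappa^2-2)d^2\le18(\kappa^2-1)\ell^2.$$
On the other hand, $\|z-u'\|=3\ell$, so (3) gives
$$3\ell-D\le d(z,A(x))\le\kappa d.$$
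Letting $\ell\to D$, we obtain $4(3\kappa^2-2)\le18\kappa^2(\kappa^2-1)$, that is,
$$(3\kappa^2-4)(3\kappa^2-1)\ge0.$$
This is impossible for $1\le\kappa^2<4/3$. ∎

In the plane the number of points is bounded sharply for every $\kappa$. What has to be proved is that the range is the whole plane. Once this is known, the bound is that of Maleva (2002), and we include its short proof.

**Theorem 5.** *If $A:\mathbb R^2\to C(\mathbb R^2)$ has distortion at most $\kappa$, then $R(A)=\mathbb R^2$ and every value of $A$ has at most $\kappa$ points.*

*Proof.* Over any line, each point of the graph lies on a $\kappa$-Lipschitz selection. To see this, choose successive nearest points along a grid on the line, interpolate linearly, and apply the Arzelà–Ascoli theorem as the mesh tends to $0$.

Call a line *good* if no two distinct such selections meet. Over a line that is not good, there are selections $s_1,s_2$ and a parametrization with $s_1(0)=s_2(0)$ and $s_1(t)\ne s_2(t)$ for $0<t\le1$. Since distinct points have disjoint values,
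$$s_1([-1,0])\cup s_1([0,1])\cup s_2([0,1])$$
is a triod. Distinct parallel lines give disjoint triods. By Lemma 3, all but countably many horizontal and vertical lines are good.

Along a good line, the selections give bijections between the values. So $A(x)$ has the same cardinality $k$ for all $x$ outside a countable set.

We claim that $k$ is finite. Let $j\le k$ be finite, and take $j$ points of $A(x_0)$, with $x_0$ on a good vertical line. Transport them along that line and then along the good horizontal lines. For almost every $x$ we get $j$ distinct points of $A(x)$ of norm at most $C+2\kappa\|x-x_0\|$, with $C$ independent of $x$. Since $f$ is nonexpansive, the area formula gives
$$j\pi R^2\le\pi(C+2\kappa R)^2\quad\forall R>0.$$
Thus $j\le4\kappa^2$, which proves the claim.

The sets $\{x:\#A(x)\ge j\}$ are open. Hence $\#A\le k$ everywhere, and $\Sigma=\{x:\#A(x)<k\}$ is closed and countable. Near a point outside $\Sigma$, the operator $A$ is the union of $k$ continuous injective selections. By Lemma 2, $R(A)\setminus A(\Sigma)$ is open and $f$ is a local homeomorphism on it.

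The set $A(\Sigma)$ is countable, so its complement is connected. The nonempty set $R(A)\setminus A(\Sigma)$ is both open and closed in that complement. Therefore $R(A)=\mathbb R^2$, and $f$ has constant local degree $1$ or $-1$ outside $A(\Sigma)$.

Fix $x\notin\Sigma$. For large $R$, the image under $f$ of the circle $\|u\|=R$ winds $\pm k$ times around $x$. Its length is at most $2\pi R$. By (3), its distance from $x$ is at least $(R-C')/\kappa$, where $C'$ is the largest norm of a point of $A(x)$. So $k(R-C')\le\kappa R$, and letting $R\to\infty$ gives $k\le\kappa$. ∎

**Remark 2.** We record the limits of these statements.

(a) The winding mapping $(\zeta,w)\mapsto(\zeta^k/|\zeta|^{k-1},w)$ on $\mathbb C\oplus H'$, extended continuously to $\zeta=0$, has $L=k$ and $c=1$. Its inverse is a surjective compact perturbation of the identity, with $k$-point values when $\zeta\ne0$. So Theorem 5 is sharp, and Theorems 3 and 4 fail at $\kappa=2$ in every dimension at least $2$. We do not determine the optimal constants in Theorems 3 and 4 when $\dim H\ge3$.

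(b) In infinite dimensions some assumption on the range, or some compactness, is needed. For any $P\in C(H)$, the operator $A(x)=\{x\}\times P$, with values in $H\oplus H\cong H$, has distortion $1$.

(c) If the values are convex, Lemma 1 gives a continuous selection for every $\kappa$. Step 2 then proves Theorem 3 without any restriction on $\kappa$.

We finally return to the system. Condition (10) below follows from conditions (i) and (iii) in Theorem 1 of Tang et al. (2014).

**Theorem 6.** *For $i=1,2,3$, let $A_i,B_i:H\to C(H)$ be $\mu_i$-Lipschitz and $\sigma_i$-Lipschitz, respectively. Let $N_i$ be $\rho_i$-Lipschitz in its first variable, $\eta_i$-Lipschitz in its second, $A_i$-strongly monotone with constant $\upsilon_i$ and $B_i$-relaxed monotone with constant $\xi_i$. Let $g_i$ be $\lambda_i$-strongly monotone and $\gamma_i$-Lipschitz. Put*
$$L_i=\rho_i\mu_i+\eta_i\sigma_i,\qquad h_i=\sqrt{1-2\lambda_i+\gamma_i^2},\qquad\Phi_i=\sqrt{1-2r_i(\upsilon_i-\xi_i)+r_i^2L_i^2},$$
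*and $\kappa_i=\rho_i\mu_i/\upsilon_i$. Assume that*
$$\Phi_i+2h_i<1,\qquad i=1,2,3.\tag{10}$$
*Then (1) is solvable, and all solutions have the same $(x,y,z)=(x^*,y^*,z^*)$. The triples $(u_1,u_2,u_3)$ occurring in solutions form the set*
$$U=A_1(y^*)\times A_2(z^*)\times A_3(x^*),$$
*which has the following properties.*

*(i) If each $A_i$ has convex range and each $\kappa_i<\sqrt2$, then $U$ is contractible. If $\dim H=\infty$, then $\sqrt2$ cannot be replaced by a larger number, even for compact values.*

*(ii) If each $\kappa_i<\sqrt2$ and each $A_i$ is a compact perturbation of a linear isomorphism (which is automatic if $\dim H<\infty$), then $U$ is a point. The same holds if each $\kappa_i<2/\sqrt3$ and each $A_i$ has bounded values and range $H$.*

*(iii) If $\dim H=2$, then $U$ has at most $\lfloor\kappa_1\rfloor\lfloor\kappa_2\rfloor\lfloor\kappa_3\rfloor$ points.*

*Proof.* We begin with the observation of Liu and Li (2001), omitting the index $i$. Let $u,u'\in A(x)$ and $e,w\in H$. Choose $u_t\in A(x+te)$ with $u_t\to u$ as $t\downarrow0$. Dividing
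$$\langle N(u_t,w)-N(u',w),te\rangle\ge\upsilon t^2\|e\|^2$$
by $t$ and letting $t\downarrow0$, we get $\langle N(u,w)-N(u',w),e\rangle\ge0$ for every $e$. So $N(\cdot,w)$ is constant on $A(x)$. The same argument, with $-\xi$ in place of $\upsilon$, shows that $N(w,\cdot)$ is constant on $B(x)$.

Consequently $F_i(x)=N_i(u,v)$ does not depend on the choice of $u\in A_i(x)$ and $v\in B_i(x)$. The mapping $F_i$ is $L_i$-Lipschitz and satisfies
$$\langle F_i(x)-F_i(y),x-y\rangle\ge(\upsilon_i-\xi_i)\|x-y\|^2.$$
Hence $I-r_iF_i$ is $\Phi_i$-Lipschitz. Likewise $I-g_i$ is $h_i$-Lipschitz, so $g_i$ is bijective with $1/(1-h_i)$-Lipschitz inverse. Since resolvents are nonexpansive,
$$T_i=g_i^{-1}\circ(I+r_i\partial\phi)^{-1}\circ(g_i-r_iF_i)$$
has Lipschitz constant at most $(\Phi_i+h_i)/(1-h_i)$, which is less than $1$ by (10).

System (1) says that $x=T_1y$, $y=T_2z$ and $z=T_3x$, with $u_i$ and $v_i$ arbitrary in the corresponding values. Banach's theorem, applied to $T_1T_2T_3$, gives the first assertions. The positive statements in (i)–(iii) now follow from Remark 1 and Theorems 1, 3, 4 and 5.

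For sharpness in (i), let $\kappa>\sqrt2$ and take $A$ from Theorem 2(iii). Translate its argument so that $A(0)$ is not contractible. Let $A_i=A$, let $N_i$ be given by Remark 1, and put $B_i\equiv\{0\}$, $g_i=I$ and $\phi=0$. Then $\kappa_i=\kappa$, $\upsilon_i=1$ and $h_i=0$. We may take $\xi_i=1/2$, so (10) holds for small $r_i$. Here $F_i=I$, and therefore $x^*=y^*=z^*=0$. Thus $U=A(0)^3$, which is not contractible. ∎

**Remark 3.** Condition (10) can by itself force $\kappa_i<\sqrt2$. It implies $\upsilon_i>\xi_i$ and
$$1-\frac{(\upsilon_i-\xi_i)^2}{L_i^2}\le\Phi_i^2<(1-2h_i)^2.$$
If $h_i\ge(2-\sqrt2)/4$, the right side is at most $1/2$, and so
$$\kappa_i\le\frac{L_i}{\upsilon_i-\xi_i}<\sqrt2.$$
In this range of parameters, the hypotheses of Theorem 6 in $\mathbb R^n$ admit only single valued operators $A_i$.
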